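\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\out}{\widetilde{\mathcal{X}}(t)}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{\Large\bf THE SIZE AND THE TRUE ACCURACY OF THE OUTPUT OF THE PIECEWISE CONVEXIFICATION ALGORITHM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
The piecewise convexification algorithm of Zhu, Tang and Yang solves one convex weighted sum problem on each box of a subdivision of mesh $h$ and returns the nondominated solutions, which are known to be $O(h)$-efficient. We determine how many points it returns and how accurate they really are. Consider a smooth non-convex problem with $m$ variables, $q+1\le m$ objectives and no weakly efficient solution on the boundary, perturbed by a random quadratic map. We prove that the number of returned points is asymptotic in probability to $c(f)h^{-2qm/(m+q)}$, where $c(f)$ is an integral over the efficient set. Their errors, divided by $h^{2m/(m+q)}$, have a limit distribution described by random lattices. The largest error is $O(h^{\gamma})$ in probability, where $\gamma=\max\{1,2m/(m+2q)\}$, and this order is exact for random polynomial problems. For these problems the known guarantee is therefore sharp precisely when $m\le 2q$.

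\section{Introduction}

A global method for a non-convex multi-objective optimization problem (MOP) usually ends by deleting the dominated points from a finite list. The decision maker sees only what remains, so its size and quality are of direct interest.

Several such methods rely on the $\alpha$BB underestimator \cite{AMF}, among them the algorithm of Niebling and Eichfelder \cite{NE} and the piecewise convexification method of Zhu, Tang and Yang \cite{ZTY}. There are two levels of accuracy in \cite{ZTY}. If the whole efficient set of the convex relaxation were available on every box, a mesh $h$ of order $\sqrt{\varepsilon}$ would yield $\varepsilon$-efficient solutions. The implementable algorithm uses a single weight vector, and its guarantee \cite[Theorem 4.2]{ZTY} requires $h$ of order $\varepsilon$. It is natural to ask how much of this loss is real, and how many of the roughly $h^{-m}$ computed points are returned. To our knowledge, neither question has been considered.

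Numbers of nondominated points have been estimated for random vectors with independent coordinates \cite{BKST}, for objectives with few values \cite{BJV}, and for discrete problems with perturbed linear objectives \cite{BRV,BR}. These results do not describe a grid near the efficient set of a nonlinear problem. The closest geometric results concern integer hulls. B\'ar\'any and Larman \cite{BL} found the order of the number of vertices for a large ball, and B\'ar\'any and Matou\v{s}ek \cite{BM} treated randomly placed lattices.

In this paper we answer both questions for typical problems with $m$ variables and $p=q+1\le m$ objectives, without assuming convexity. The output has asymptotically $c(f)h^{-2qm/(m+q)}$ points, and a typical one has an error of order $h^{2m/(m+q)}$. We obtain the joint limit law of position and error, which depends neither on the weight vector nor on the convexification parameters. The worst returned point has a different exponent, $\max\{1,2m/(m+2q)\}$. Both error exponents tend to $2$ as $m$ grows, so with many variables a single weight vector recovers almost all of the second-order rate.

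The reason is arithmetic. Most subproblems are solved at a vertex of their box, and a vertex is returned when a certain thin region contains no other vertex. From the study of integer hulls we borrow the principle that a lattice-free convex body is flat in a rational direction. The passage from thin regions to random lattices follows Elkies and McMullen \cite{EM} and Marklof and Str\"ombergsson \cite{MS}. The description of efficient sets as manifolds goes back to Smale \cite{Sm}, and our moment calculation is of Kac--Rice type.

Section 2 fixes the setting and quotes four facts on lattices. Section 3 studies the grid near the efficient set. The main theorems are proved in Section 4, and Section 5 gives examples.

\section{Preliminaries}

We write $[p]=\{1,\dots,p\}$. For vectors, $\leqq$ and $\prec$ are the componentwise weak and strict inequalities, and $y\preceq y'$ means $y\leqq y'$ and $y\neq y'$.

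\subsection{Basic Definitions and the Algorithm}

Let $X\subset\R^m$ be a box with nonempty interior, let $2\le p\le m$ and $q=p-1$, and consider
\[
(\mathrm{MOP})\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in X .
\]
The \emph{error} of $x\in X$ is
\[
\err(x)=\max_{y\in X}\min_{j\in[p]}\bigl(f_j(x)-f_j(y)\bigr)\ge0 .
\]
Thus $x$ is $\varepsilon$-weakly efficient if and only if $\err(x)\le\varepsilon$.

Let $\mathbf Y^t$ be the subdivision of $X$ into $2^t$ congruent boxes obtained by repeatedly halving the first longest edge. Let $h_1,\dots,h_m$ be the edge lengths, $h=(h_1\cdots h_m)^{1/m}$, and $G_t$ the set of vertices. Then $G_t$ is the part in $X$ of a translate of $h\Gamma$, where $\Gamma=\operatorname{diag}(h_i/h)\mathbb Z^m$. Since the ratios $h_i/h_j$ stay bounded, only finitely many lattices $\Gamma$ occur.

Fix positive weights $\lambda_j$ with sum $1$ and put $\phi=\sum_j\lambda_jf_j$. On each $Y=[a^Y,b^Y]\in\mathbf Y^t$, Algorithm 1 of \cite{ZTY} computes one minimizer of
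\begin{equation}\label{sub}
\phi(x)+\frac12\sum_{j=1}^p\lambda_j\alpha_j^Y\sum_{i=1}^m(a_i^Y-x_i)(b_i^Y-x_i),
\end{equation}
where $\alpha_j^Y=\max\{0,-\min_Y\lambda_{\min}(\nabla^2f_j)\}$. We call these minimizers \emph{candidates}, and we assume that ties are broken measurably. The \emph{output} $\out$ consists of the candidates $x$ for which no candidate $y$ has $f(y)\preceq f(x)$. We consider uniform subdivisions only. The algorithm ends with one whenever it uses the same Lipschitz constants on all boxes.

The largest error and the covering error of the output are
\[
E_t=\max_{x\in\out}\err(x),\qquad
I_t=\max_{y\in X}\min_{x\in\out}\max_{j\in[p]}\bigl(f_j(x)-f_j(y)\bigr).
\]
A point with error above $I_t$ is dominated by an output point. Moreover, every box contains a candidate $y$, and $f(x)\leqq f(y)$ for some $x\in\out$. Hence, for Lipschitz $f$,
\begin{equation}\label{known}
E_t\le I_t\le Ch ,
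\end{equation}
which is the order guaranteed in \cite{ZTY}.

\subsection{Typical Problems}

Fix a map $f^0$ of class $C^3$ near $X$ and an integer $\ell\ge2$. Let $\cF$ be the affine space of all $f=f^0+P$, where $P:\R^m\to\R^p$ is a polynomial map of degree at most $\ell$. It carries the Lebesgue measure $df$ of the coefficients. Let
\[
\cF^\circ=\{f\in\cF:\ \text{no point of }\partial X\text{ is weakly efficient}\}.
\]
This set is open because $\err$ is continuous in $(f,x)$. We state our results for Lebesgue measure on compact subsets of $\cF^\circ$. They then hold in probability for any random problem with a density on $\cF^\circ$.

Throughout, $\Omega\subset\cF^\circ$ is compact and $t$ is large. The positive constants $c,C$ may depend on $\Omega$ and the other fixed data, but not on $t$. By \eqref{known}, one compact set $Z\subset\inte X$ contains all efficient solutions, all output points and their nearest vertices, for every $f\in\Omega$. We assign each output point to a nearest vertex by a fixed rule. At most $2^m$ points are assigned to one vertex.

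\begin{lemma}\label{vertex}
There is $C_0$ with the following property. If $f\in\Omega$, $x\in G_t\cap\inte X$ and $|\partial_i\phi(x)|>C_0h$ for all $i\in[m]$, then $x$ is a candidate, and the candidate of every box containing $x$ is a vertex.
\end{lemma}
\begin{proof}
On such a box the gradient of \eqref{sub} is $\nabla\phi(x)+O(h)$. For large $C_0$ its components therefore have the signs of the $\partial_i\phi(x)$, and the unique minimizer is the vertex determined by these signs. For one of the $2^m$ boxes this vertex is $x$.
\end{proof}

\subsection{Random Lattices}

Let $\cL=SL_m(\R)/SL_m(\mathbb Z)$ be the space of lattices of covolume $1$, with its invariant probability measure $d\Lambda$. The dual lattice of $\Lambda$ is $\Lambda^*$.

\begin{lemma}\label{lat}
(i) \cite{Si} For a Borel set $D\subset\R^m$, the mean number of nonzero points of $\Lambda\in\cL$ in $D$ is $\vol D$.

(ii) \cite{AM} The probability that $\Lambda\cap D=\emptyset$ is at most $C_m/\vol D$.

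(iii) \cite{Ba} For any lattice and any Euclidean norm, the covering radius times the dual norm of a shortest nonzero dual vector is at most $C_m$.

(iv) \cite{KM} Let $\Gamma\in\cL$, let $\chi$ be integrable on $\R^{q\times(m-q)}$, and let $\psi$ be bounded and continuous on $\cL$. If $a,b>0$, $a^qb^{m-q}=1$ and $a\to\infty$, then
\[
\int\chi(T)\,\psi\!\left(\begin{pmatrix}aI_q&aT\\0&bI_{m-q}\end{pmatrix}\Gamma\right)dT\longrightarrow\int\chi\,dT\int\psi\,d\Lambda .
\]
\end{lemma}

\section{The Grid Near the Efficient Set}

We first describe the region that dominates a nearly efficient point. We then bound the number of output points far from criticality, and find the distribution of the remaining vertices. The relevant scale is
\[
\rho=h^{m/(m+q)},\qquad\text{for which}\quad \rho^2\ll h\ll\rho .
\]

\subsection{Regular Efficient Solutions}

Put $g=(f_j-f_p)_{j\in[q]}$ and $U=Dg(x)\in\R^{q\times m}$. For $w\in\R^q$, the function $f_w=f_p+w\cdot g$ is the weighted sum with weights $\mu=(w,1-\sum_jw_j)$. Let $e_1,\dots,e_q$ be the unit vectors of $\R^q$ and let $e_p=0$. Then
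\begin{equation}\label{split}
f_j=f_w+(e_j-w)\cdot g\qquad(j\in[p]).
\end{equation}
Write $v=(v',v'')\in\R^q\times\R^{m-q}$ and $U=(U_1\ U_2)$. Where $U_1$ is invertible, there are unique $w=w(x)$ and $\zeta=\zeta(x)\in\R^{m-q}$ with
\begin{equation}\label{zeta}
\nabla f_p(x)+U^{\top}w=(0,\zeta).
\end{equation}
At such points we set
\[
T=U_1^{-1}U_2,\qquad K=\begin{pmatrix}-T\\ I\end{pmatrix},\qquad
Q_j=K^{\top}\nabla^2f_j(x)K,\qquad Q=\sum_j\mu_jQ_j .
\]
The columns of $K$ span $\ker U$. Differentiating \eqref{zeta} and multiplying by $K^\top$ gives
\begin{equation}\label{jac}
D\zeta=K^\top\nabla^2f_w(x),\qquad |\det D(g,\zeta)|=|\det U_1\det Q| .
\end{equation}
So $(g,\zeta)$ are local coordinates where $Q$ is invertible. In that part of $\inte X$, the equation $\zeta=0$ defines a $q$-dimensional manifold with local coordinate $g$. We give it the measure
\[
d\sigma_f=\frac{dg}{|\det U_1\det Q|}.
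\]

\begin{definition}
A point $x\in\inte X$ is a \emph{regular efficient solution} if $U_1$ is invertible, $\zeta=0$, all $\mu_j>0$, $Q$ is positive definite, and no $y\in X\setminus\{x\}$ has $f(y)\leqq f(x)$. The set of these points is $\mathcal R_f$.
\end{definition}

\begin{lemma}\label{stab}
Let $x^*\in\mathcal R_{f^*}$. For $(f,x)$ near $(f^*,x^*)$, every $x+v\in X$ with $f(x+v)\leqq f(x)$ satisfies
\[
|v|\le C|\zeta|,\qquad |Uv|\le C|\zeta|^2 .
\]
Moreover, $\err(x)=(\frac12+o(1))\,\zeta^\top Q^{-1}\zeta$ as $(f,x)\to(f^*,x^*)$. In particular, $\mathcal R_f$ is open in the manifold $\zeta=0$.
\end{lemma}
\begin{proof}
By compactness and the last condition in the definition, $v\to0$ uniformly. The numbers $\Delta_j=f_j(x+v)-f_j(x)\le0$ satisfy
\begin{equation}\label{tay}
\sum_j\mu_j\Delta_j=\zeta\cdot v''+\tfrac12v^\top\nabla^2f_w(x)v+O(|v|^3).
\end{equation}
Since the $\mu_j$ are bounded below, each $\Delta_j$ is $O(|\zeta||v|+|v|^2)$, and hence so is $Uv$. Thus $v=Kv''+o(|v|)$, and \eqref{tay} equals $\zeta\cdot v''+(\frac12+o(1))(v'')^{\top}Qv''$. This is nonpositive, which gives both bounds. It also gives
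\[
\min_j(-\Delta_j)\le-\sum_j\mu_j\Delta_j\le(\tfrac12+o(1))\,\zeta^\top Q^{-1}\zeta .
\]
Conversely, the implicit function theorem provides $v=Kv''+O(|\zeta|^2)$ with $v''=-Q^{-1}\zeta$ and $g(x+v)=g(x)$. For this $v$ all $\Delta_j$ are equal, and by \eqref{tay} their value is $-(\frac12+o(1))\zeta^\top Q^{-1}\zeta$.
\end{proof}

\begin{lemma}\label{exist}
For almost every $f\in\cF^\circ$ we have $\sigma_f(\mathcal R_f)>0$.
\end{lemma}
\begin{proof}
The linear coefficients of $\phi$ and of $g$ can be varied independently. The value $\min_X\phi$ is concave in the former, so it is differentiable almost everywhere, and there the minimizer is unique. By Sard's theorem, the interior critical points of $\phi$ are almost always nondegenerate. The minimizer is efficient, hence interior, and $U_1$ is invertible there for almost every linear part of $g$. It then belongs to $\mathcal R_f$, with $\mu=\lambda$. Finally, $\mathcal R_f$ is relatively open by Lemma \ref{stab}.
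\end{proof}

Now write $\zeta=\rho\eta$, and give a displacement $v$ the coordinates $s=(v'+Tv'')/\rho^2$ and $u=v''/\rho$. For bounded $\eta,s,u$, Taylor's formula and \eqref{split} give, locally uniformly in $(f,x)$,
\begin{equation}\label{model}
\begin{gathered}
f_j(x+v)-f_j(x)=\rho^2\bigl(M_j(s,u)+O(\rho)\bigr),\\
M_j(s,u)=(e_j-w)\cdot U_1s+\eta\cdot u+\tfrac12u^\top Q_ju .
\end{gathered}
\end{equation}
In these coordinates $h\Gamma$ becomes
\[
\Lambda_t(T)=\begin{pmatrix}h\rho^{-2}I_q&h\rho^{-2}T\\0&h\rho^{-1}I_{m-q}\end{pmatrix}\Gamma\in\cL ,
\]
to which Lemma \ref{lat}(iv) applies. For $x\in\mathcal R_f$ and $\eta\in\R^{m-q}$ define
\[
D(x,\eta)=\{(s,u):\max_jM_j(s,u)<0\},\qquad
\pi(x,\eta)=\int_{\cL}\mathbf 1[\Lambda\cap D(x,\eta)=\emptyset]\,d\Lambda .
\]

\subsection{Output Points Far from Criticality}

Let $\delta(x)$ be the distance from $0$ to the convex hull of the $\nabla f_j(x)$. It is Lipschitz in $x$ and vanishes at interior weakly efficient solutions. Put
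\[
\|v\|_{x,r}=\bigl(r^{-2}|v|^2+r^{-4}|U(x)v|^2\bigr)^{1/2}.
\]
The next lemma finds candidates in the unit balls of this norm, even where some vertices are not candidates.

\begin{lemma}\label{key}
For $x\in Z$ and $0<r\le\sqrt h$ there is a set $\mathcal E(x,r)\subset\Omega$ with the following properties.

(i) If $f\in\Omega\setminus\mathcal E(x,r)$ and $|y-x|\le3r$, then some candidate $\hat y$ satisfies $\|\hat y-y\|_{x,r}\le1$.

(ii) For every $d>0$,
\[
\vol\{f\in\mathcal E(x,r):\delta(x)\le d\}\le Cd^{m-q}h^mr^{-m-q}.
\]
\end{lemma}
\begin{proof}
Let $\kappa>0$ be small in terms of $m$. Put $f$ in $\mathcal E(x,r)$ if the covering radius of $h\Gamma$ in $\|\cdot\|_{x,r}$ exceeds $\kappa$. Otherwise take an orthonormal basis for this norm, divide it by $4m^2$, and approximate it within $\kappa$ by $v_1,\dots,v_m\in h\Gamma$. The choice can be made measurably in terms of $U(x)$ alone, and
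\[
\|v_k\|_{x,r}\le\frac1{2m^2},\qquad |\det(v_1,\dots,v_m)|\ge cr^{m+q}.
\]
Let $H_i=\nabla\partial_i\phi(x)$. Put $f$ in $\mathcal E(x,r)$ also if, for some $i$, we have $|H_i\cdot v_k|\le C_1h$ for all $k$. Here $C_1$ is a large constant.

(i) Choose a vertex $y_0$ with $\|y_0-y\|_{x,r}\le\kappa$. The $(m+1)^m$ vertices $y_0+\sum_kn_kv_k$, with $n_k\in\{0,\dots,m\}$, lie in the unit ball about $y$. They are within Euclidean distance $4r$ of $x$, so on them $\partial_i\phi$ differs from its affine Taylor polynomial at $x$ by at most $Cr^2\le Ch$. For each $i$ there is $k$ with $|H_i\cdot v_k|>C_1h$. If $C_1$ is large, each row of $m+1$ of these vertices in direction $v_k$ contains at most one with $|\partial_i\phi|\le C_0h$. The $m$ indices together exclude at most the fraction $m/(m+1)$ of the vertices. Any remaining one is a candidate by Lemma \ref{vertex}.

(ii) The image of Lebesgue measure on $\Omega$ under $f\mapsto(U(x),H_i,\nabla f_p(x))$ has bounded density and bounded support, uniformly in $x$. Given $U$, the condition $\delta(x)\le d$ confines $\nabla f_p(x)$ to the $d$-neighbourhood of a bounded simplex of dimension at most $q$. This contributes the factor $Cd^{m-q}$. In the second kind of exception, $H_i$ lies in a set of volume at most $Ch^mr^{-m-q}$ determined by $U$, as required.

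In the first kind, Lemma \ref{lat}(iii) gives $k\in\Gamma^*\setminus\{0\}$ with $k/h=\xi/r+U^\top b/r^2$ and $|\xi|,|b|\le C$. Hence $|k|\le Ch/r^2$, and $k$ is within $Ch/r$ of the row space of $U$. Lebesgue measure on a bounded set of matrices is dominated by a multiple of Gaussian measure, under which the row space is uniformly distributed. So these $U$ have measure at most
\[
C\sum_{0<|k|\le Ch/r^2}\Bigl(\frac{h}{r|k|}\Bigr)^{m-q}
\le C\Bigl(\frac hr\Bigr)^{m-q}\Bigl(\frac h{r^2}\Bigr)^{q}=Ch^mr^{-m-q}.\qedhere
\]
\end{proof}

\begin{proposition}\label{tail}
For all $d\ge\rho$,
\[
\int_\Omega\#\{x\in\out:\delta(x)\ge d\}\,df\le Cd^{-2q}.
\]
Moreover, $\int_\Omega\#\out\,df\le C\rho^{-2q}$.
\end{proposition}
\begin{proof}
Let $x\in\out$ with $d\le\delta(x)<2d$. Write the shortest convex combination of the gradients at $x$ as $\delta(x)\nu$ with $|\nu|=1$. Then $\nabla f_j(x)\cdot\nu\ge\delta(x)$ for all $j$. A step of length $c\delta(x)$ along $-\nu$ shows that $\err(x)\ge c'\delta(x)^2$, so $d\le C\sqrt h$ by \eqref{known}.

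Let $r=c_0d$ with a small constant $c_0$, so that $h\ll r\le\sqrt h$. Let $\bar x$ be the vertex assigned to $x$. Suppose that $f\notin\mathcal E(\bar x,r)$. Then there is a candidate $\hat y=x-2r\nu+v$ with $|v|\le r$ and $|U(x)v|\le2r^2$. By \eqref{split}, with the weights of the shortest combination,
\[
f_j(\hat y)-f_j(x)\le-2r\delta(x)+r\delta(x)+Cr^2<0\qquad(j\in[p])
\]
if $c_0$ is small enough. This contradicts $x\in\out$.

Thus $f\in\mathcal E(\bar x,r)$, and also $\delta(\bar x)\le3d$. Summing Lemma \ref{key}(ii) over the $O(h^{-m})$ vertices gives the bound $Cd^{-2q}$ for this range of $\delta$. Summing over dyadic ranges proves the first claim.

For a fixed vertex, the $f\in\Omega$ with $\delta(\bar x)\le2\rho$ have measure at most $C\rho^{m-q}$. Since $h^{-m}\rho^{m-q}=\rho^{-2q}$, the second claim follows.
\end{proof}

\subsection{Distribution of the Nearly Critical Vertices}

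Let $\mathcal W$ be the set of $(f,x,\eta,\Lambda)\in\cF^\circ\times\inte X\times\R^{m-q}\times\cL$ with $\det U_1\ne0$. For $\Phi\in C_c(\mathcal W)$ put
\begin{align*}
S_t\Phi(f)&=\rho^{2q}\sum_{x\in G_t}\Phi\bigl(f,x,\zeta(x)/\rho,\Lambda_t(T(x))\bigr),\\
S\Phi(f)&=\iiint\Phi(f,x,\eta,\Lambda)\,d\Lambda\,d\eta\,d\sigma_f(x).
\end{align*}
Define the measure $\fm_t$ on $\mathcal W$ by $\int\Phi\,d\fm_t=\int S_t\Phi\,df$.

Let $B$ list all coefficients of $f-f^0$ except the linear ones. For fixed $x$, equation \eqref{zeta} shows that $(U_1,T,w,\zeta,B)$ are coordinates for $f$, with
\begin{equation}\label{coord}
df=|\det U_1|^{m-q+1}\,dU_1\,dT\,dw\,d\zeta\,dB .
\end{equation}
On the part of $\mathcal W$ where $\zeta=0$, let
\[
d\fm=|\det U_1|^{m-q+1}\,dx\,dU_1\,dT\,dw\,dB\,d\eta\,d\Lambda .
\]
The matrix $Q$ is invertible $\fm$-almost everywhere.

\begin{proposition}\label{equi}
The measures $\fm_t$ converge vaguely to $\fm$, and $d\fm=d\Lambda\,d\eta\,d\sigma_f\,df$. If $Q$ is invertible on the support of $\Phi\in C_c(\mathcal W)$, then $S_t\Phi\to S\Phi$ in $L^2(df)$.
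\end{proposition}
\begin{proof}
\emph{First moment.} In each term of $\int S_t\Phi\,df$ use \eqref{coord} and substitute $\zeta=\rho\eta$. The prefactor becomes $\rho^{2q}\rho^{m-q}=h^m$, so the sum over $x$ is a Riemann sum. In these coordinates $\Lambda_t(T)$ does not depend on $x$. By uniform continuity we may, with error $o(1)$, replace the sum by an integral and put $\zeta=0$ in the argument $f$. Lemma \ref{lat}(iv), applied to the variable $T$, gives the limit $\int\Phi\,d\fm$.

The same substitution gives the same limit for $\int\bar S_t\Phi\,df$, where
\[
\bar S_t\Phi(f)=\rho^{q-m}\iint\Phi(f,x,\zeta(x)/\rho,\Lambda)\,d\Lambda\,dx .
\]
From now on let $Q$ be invertible on the support of $\Phi$. Using the local coordinates $(g,\zeta)$ and \eqref{jac}, we see that $\bar S_t\Phi\to S\Phi$ boundedly. This identifies $\fm$.

\emph{A local bound.} Fix a small $r>0$. On balls of radius $r$ meeting the support, $(g,\zeta)$ is uniformly bi-Lipschitz. Let $x$ and $x+v$ be vertices in such a ball that contribute to $S_t\Phi(f)$ and satisfy $|g(x+v)-g(x)|\le\rho^2$. Both have $\zeta=O(\rho)$, so $|v|\le C\rho$ and $|Uv|\le C\rho^2$. Thus $v$ corresponds to a bounded vector of $\Lambda_t(T(x))$. This lattice lies in a compact subset of $\cL$, so there are $O(1)$ choices for $v$.

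The image of the ball under $g$ is covered by $O(r^q\rho^{-2q})$ sets of diameter $\rho^2$. The ball therefore contributes $O(r^q)$ to $S_t|\Phi|$, uniformly in $f$ and in large $t$. In particular, $S_t|\Phi|$ is bounded. The coordinates $(g,\zeta)$ give the same bounds for $\bar S_t|\Phi|$.

\emph{Second moment.} Expand $(S_t\Phi)^2$ and $(\bar S_t\Phi)^2$ over pairs $(x,\tilde x)$. Pairs at distance at most $r$ contribute $O(r^q)$, and we remove them by a continuous cutoff.

For $x\neq\tilde x$, the affine map $f\mapsto(Df(x),Df(\tilde x))$ is onto, because a symmetric matrix can send $\tilde x-x$ to any vector. Locally in $(x,\tilde x)$, complete this map to affine coordinates on $\cF$ that depend continuously on the pair. After a partition of unity, make the substitution of the first step at both points. The matrices $T$ and $\tilde T$ are now separate variables of integration. The Stone--Weierstrass theorem reduces the integrand to products, and Lemma \ref{lat}(iv) applies to each factor. Hence the two cut-off expansions have integrals with the same limit.

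Letting $r\to0$, we obtain $\int(S_t\Phi)^2df\to\int(S\Phi)^2df$. The first step, applied to $\Phi$ times continuous functions of $f$, shows that the bounded sequence $S_t\Phi$ converges weakly to $S\Phi$. Weak convergence and convergence of the norms give convergence in $L^2$.
\end{proof}

\begin{lemma}\label{gen}
The following hold for $\fm$-almost every $(f,x,\eta,\Lambda)$.

(i) Either $x\in\mathcal R_f$ or $x$ is not weakly efficient.

(ii) $\partial_i\phi(x)\ne0$ for all $i\in[m]$.

(iii) No nonzero point of $\Lambda$ satisfies $\max_jM_j=0$.

(iv) The restriction of $K^\top\nabla^2g_1(x)$ to $\ker D\zeta(x)$ has rank $\min\{q,m-q\}$.
\end{lemma}
\begin{proof}
(i) Adding $\tau|\cdot-x|^2$ to all objectives moves $B$ along a line and fixes $x,U_1,T,w$. If $x$ is weakly efficient for $\tau_0$, then for $\tau>\tau_0$
\[
\max_j\bigl(f_j(y)-f_j(x)\bigr)\ge(\tau-\tau_0)|y-x|^2\qquad(y\in X).
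\]
So, except for at most one $\tau$ on each line, a weakly efficient $x$ has this quadratic growth. The first-order condition gives $\mu\geqq0$, and almost everywhere no $\mu_j$ vanishes. On the manifold $g=g(x)$, whose tangent space is $\ker U$, the left side equals $f_w(y)-f_w(x)$. Hence $Q$ is positive definite and $x\in\mathcal R_f$.

(ii) Each component of $\nabla\phi(x)=U^\top((\lambda_j)_{j\le q}-w)$ is a nonzero polynomial in $(U,w)$.

(iii) Almost everywhere each $M_j$ is a nonzero polynomial, so its zero set has volume $0$. Apply Lemma \ref{lat}(i).

(iv) If $Q$ is invertible, then $\ker D\zeta$ is a complement of the range of $K$, and it depends only on $U$ and $\nabla^2f_w(x)$. With these fixed, $\nabla^2g_1(x)$ is an arbitrary symmetric matrix. Its block pairing the two complementary spaces has full rank almost everywhere.
\end{proof}

\section{Size and Accuracy of the Output}

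We begin with the number of returned points and the law of their positions and errors.

\begin{theorem}\label{main}
For every bounded continuous $\varphi$ on $X\times[0,\infty)$, as $t\to\infty$,
\[
\rho^{2q}\sum_{x\in\out}\varphi\Bigl(x,\frac{\err(x)}{\rho^2}\Bigr)\longrightarrow
\int_{\mathcal R_f}\int_{\R^{m-q}}\varphi\bigl(x,\tfrac12\eta^\top Q^{-1}\eta\bigr)\,\pi(x,\eta)\,d\eta\,d\sigma_f(x)
\]
in $L^1_{\rm loc}(\cF^\circ)$. In particular,
\[
h^{2qm/(m+q)}\,\#\out\longrightarrow c(f):=\int_{\mathcal R_f}\int_{\R^{m-q}}\pi(x,\eta)\,d\eta\,d\sigma_f(x),
\]
and $0<c(f)<\infty$ for almost every $f\in\cF^\circ$.
\end{theorem}
\begin{proof}
Fix $\beta\in C_c(\cF^\circ)$ with $\beta\ge0$, and let $\Omega$ be its support. For a vertex $x$, let $F_t(f,x)$ be $\beta(f)$ times the sum of $\varphi(y,\err(y)/\rho^2)$ over the output points $y$ assigned to $x$. The $F_t$ are uniformly bounded, and we regard $F_t$ as a function on the set carrying $\fm_t$. Put
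\[
F(f,x,\eta,\Lambda)=\beta(f)\,\varphi(x,\tfrac12\eta^\top Q^{-1}\eta)\,\mathbf 1[\Lambda\cap D(x,\eta)=\emptyset]
\]
if $x\in\mathcal R_f$, and $F=0$ otherwise.

\emph{Step 1: pointwise convergence.} Suppose that along a subsequence the points $(f^t,x_t,\zeta/\rho,\Lambda_t(T))$, with $x_t\in G_t$, tend to a point $(f,x,\eta,\Lambda)$ as in Lemma \ref{gen}. We claim that $F_t(f^t,x_t)\to F(f,x,\eta,\Lambda)$.

If $x$ is not weakly efficient, then eventually $F_t=0$ by \eqref{known}. So let $x\in\mathcal R_f$. By Lemmas \ref{vertex} and \ref{gen}(ii), the candidates near $x$ are exactly the vertices. By Lemma \ref{stab}, $\err(x_t)/\rho^2\to\frac12\eta^\top Q^{-1}\eta$. If $\Lambda$ meets the open set $D(x,\eta)$, then by \eqref{model} a candidate eventually dominates $x_t$.

Conversely, suppose that a candidate dominates $x_t$ for infinitely many $t$. By Lemma \ref{stab}, it is a nearby vertex and yields a bounded nonzero vector of $\Lambda_t(T)$. A limit of these vectors is a nonzero point of $\Lambda$ with $\max_jM_j\le0$. By Lemma \ref{gen}(iii), it lies in $D(x,\eta)$. This proves the claim.

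\emph{Step 2: tightness.} By Proposition \ref{tail}, the measures $|F_t|\,d\fm_t$ have bounded mass, and the vertices with $\delta(x)>R\rho$ carry mass $O(R^{-2q})$ for $R\ge2$. For the other vertices, and for given $U$, the gradient $\nabla f_p(x)$ lies in a set of volume $O((R\rho)^{m-q})$. So those with $U$ in a given bounded set $\mathcal U$ carry mass at most $CR^{m-q}\vol\mathcal U$.

We may therefore discard, at arbitrarily small cost, the $U$ with $|\det U_1|$ small. By Lemma \ref{lat}(iv), we may also discard those for which $\Lambda_t(T)$ lies outside a large compact set. On the rest, $|\zeta|\le\|K\|\delta(x)$, so $\eta$ is bounded. Since $x\in Z$, the rest lies in a compact subset of $\mathcal W$.

\emph{Step 3: conclusion.} Steps 1 and 2, the convergence $\fm_t\to\fm$ and the extended continuous mapping theorem \cite[Theorem 1.11.1]{VW} show that $F\in L^1(\fm)$ and
\[
\int|F_t-\Phi|\,d\fm_t\to\int|F-\Phi|\,d\fm\qquad(\Phi\in C_c(\mathcal W)).
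\]
Let $Q$ be invertible on the support of $\Phi$. By Proposition \ref{equi} and the triangle inequality, the $L^1(\beta\,df)$-distance between the two sides of the theorem has upper limit at most $2\int|F-\Phi|\,d\fm$. Such $\Phi$ are dense in $L^1(\fm)$, which proves the convergence and the finiteness of $c(f)$.

Finally, $\sum_j\mu_jM_j=\eta\cdot u+\frac12u^\top Qu$ and all $\mu_j>0$, so $D(x,\eta)$ shrinks to the origin as $\eta\to0$. It does not contain the origin. Hence $\pi(x,\eta)\to1$ by Lemma \ref{lat}(i), and $c(f)>0$ by Lemma \ref{exist}.
\end{proof}

\begin{remark}
(i) The limit law of $\err/\rho^2$ has no atom at $0$. Thus a typical returned point has an error of exact order $h^{2m/(m+q)}$. The limit does not involve $\lambda$, and we used only that the $\alpha_j^Y$ are bounded.

(ii) The constant has an elementary estimate. Let $\Pi=\mu_1\cdots\mu_p$ and $J=(\det U_1)^2\det Q$. The nonempty sections of $D(x,\eta)$ with $u$ fixed are simplices of volume $(-\eta\cdot u-\frac12u^\top Qu)^q/(q!\,\Pi\,|\det U_1|)$. Therefore
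\[
\vol D(x,\eta)=c_{m,q}\,(\eta^\top Q^{-1}\eta)^{(m+q)/2}\,\Pi^{-1}J^{-1/2}.
\]
Lemma \ref{lat} gives $1-\vol D\le\pi\le C_m/\vol D$. Integrating over $\eta$ shows that, up to factors depending only on $m$,
\[
c(f)\asymp\int_{\mathcal R_f}\Pi^{\frac{m-q}{m+q}}\,J^{-\frac q{m+q}}\,dg .
\]
\end{remark}

We turn to the worst returned point. It is governed by the rare efficient solutions at which the row space of $U$ passes close to a short vector of $\Gamma^*$. Put
\[
n=\min\{m,2q\},\qquad \gamma=\frac{2m}{m+n}=\max\Bigl\{1,\frac{2m}{m+2q}\Bigr\}.
\]

\begin{theorem}\label{upper}
We have
\[
\lim_{R\to\infty}\limsup_{t\to\infty}\vol\{f\in\Omega:I_t>Rh^\gamma\}=0 .
\]
Moreover, $E_t\le I_t=O(h^\gamma\log(1/h))$ for almost every $f\in\cF^\circ$.
\end{theorem}
\begin{proof}
For $m\le2q$ this follows from \eqref{known}. Let $m>2q$ and $r\le\sqrt h$, and take an $r$-net of $Z$ with $O(r^{-m})$ points. Every efficient solution $y$ has $\delta(y)=0$, so it is within $r$ of a net point $x$ with $\delta(x)\le Cr$. By Lemma \ref{key}(ii), the set of $f$ that lie in $\mathcal E(x,r)$ for some such $x$ has measure at most
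\[
Cr^{-m}\cdot r^{m-q}\cdot h^mr^{-m-q}=Ch^mr^{-m-2q}.
\]
For any other $f$, every efficient $y$ has a candidate $\hat y$ with $|\hat y-y|\le r$ and $|U(y)(\hat y-y)|\le Cr^2$. Since $\delta(y)=0$, \eqref{split} gives $f_j(\hat y)\le f_j(y)+Cr^2$ for all $j$. Each point of $X$ is weakly dominated by an efficient solution, and each candidate by an output point. Hence $I_t\le Cr^2$.

Taking $r^2=Rh^\gamma$ gives an exceptional set of measure at most $CR^{-(m+2q)/2}$, which proves the first claim. With $R=\log(1/h)\asymp t$ these measures are summable, and the Borel--Cantelli lemma gives the second.
\end{proof}

For polynomial problems of any degree $\ell\ge2$, this order is exact for both $E_t$ and $I_t$.

\begin{theorem}\label{lower}
If $f^0=0$, then
\[
\lim_{\theta\to0}\limsup_{t\to\infty}\vol\{f\in\Omega:E_t<\theta h^\gamma\}=0 .
\]
\end{theorem}
\begin{proof}
By Lemmas \ref{exist} and \ref{gen} and Proposition \ref{equi}, almost every $f\in\cF^\circ$ has a point $x_0\in\mathcal R_f$ satisfying (ii) and (iv) of Lemma \ref{gen}. Fix such $f$ and $x_0$, and a small neighbourhood $\Sigma$ of $x_0$ in $\mathcal R_f$.

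Let $A$ lie in a small neighbourhood $\mathcal N$ of the identity in $SL_m(\R)$. Run the algorithm on $f\circ A$ and map all points by $A$. By Lemma \ref{vertex}, the candidates near $x_0$ are then the points of $AG_t$. The point $x_0$ remains regular for $f$ on a slightly larger box containing $AX$. So Lemma \ref{stab} applies with constants independent of $A$, and it shows that errors near $x_0$ are the same on that box as on $AX$.

For small constants $c_2\ll c_1<1$, and with $b\in\R^q$, define
\[
\mathcal K_r=\bigl\{U(y)^\top b+\xi:\ y\in\Sigma,\ r^2|b|\le c_2,\ \xi\in\ker U(y),\ c_1/2\le r|\xi|\le c_1\bigr\}.
\]
Below, $r=\tau h^{m/(m+n)}$ with $\tau>0$ fixed, so that $r\to0$ and $h=o(r)$.

\emph{Step 1: if $(hA\Gamma)^*$ meets $\mathcal K_r$, then $E_t(f\circ A)\ge cr^2$.} Let $k=U(y)^\top b+\xi$ be a common point. Take a candidate $x$ within $Ch$ of $y+r\xi/|\xi|$, and an output point $z=x+v$ with $f(z)\leqq f(x)$. As $|\zeta(x)|\le Cr$, Lemma \ref{stab} gives $|v|\le Cr$ and $|U(y)v|\le Cr^2$. In particular, $v\in hA\Gamma$.

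The integer $k\cdot v$ has absolute value at most $C(c_1+c_2)<1$, so it is zero. Therefore $|\xi\cdot v|\le Cc_2$, and
\[
\xi\cdot(z-y)\ge(r-Ch)|\xi|-Cc_2\ge c_1/4 .
\]
It follows that $|z-y|\ge r/4$. On the other hand, $U(y)\xi=0$ gives $|g(z)-g(y)|\le C(r^2+h)=o(r)$. Since $(g,\zeta)$ is bi-Lipschitz near $x_0$ and $\zeta(y)=0$, we get $|\zeta(z)|\ge cr$. Lemma \ref{stab} now gives $\err(z)\ge cr^2$.

\emph{Step 2: $\vol\mathcal K_r\ge cr^{-m-n}$.} Consider the map $(y,b)\mapsto U(y)^\top b$ on $\Sigma\times\R^q$. At $(x_0,c_2e_1/2)$, the range of its derivative is the sum of the row space of $U$ and $\nabla^2g_1(x_0)\ker D\zeta$. The row space is $\ker K^\top$, so by Lemma \ref{gen}(iv) the rank is $q+\min\{q,m-q\}=n$.

The image of a small neighbourhood of this point thus contains $cr^{-n}$ points at mutual distances at least $3r$. For each such point $U(y)^\top b$, choose $\xi_0\in\ker U(y)$ of length $3c_1r/4$. The ball of radius $c_1r/4$ about $U(y)^\top b+\xi_0$ lies in $r^2\mathcal K_r$, and these balls are disjoint. Hence $r^{2m}\vol\mathcal K_r\ge cr^{m-n}$.

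\emph{Step 3: averaging over $A$.} The image of Haar measure on $\mathcal N$ under $A\mapsto(A\Gamma)^*$ is at most $C\,d\Lambda$. By Step 2 and Lemma \ref{lat}(ii), the $A$ for which $(A\Gamma)^*$ misses $h\mathcal K_r$ have measure at most $Ch^{-m}r^{m+n}=C\tau^{m+n}$. Let $\mathcal B_{t,\theta}$ be the set in the theorem. Since $r^2=\tau^2h^\gamma$, Step 1 gives
\begin{equation}\label{haar}
\lim_{\theta\to0}\limsup_{t\to\infty}\operatorname{Haar}\{A\in\mathcal N:f\circ A\in\mathcal B_{t,\theta}\}=0 .
\end{equation}
This holds for almost every $f\in\cF^\circ$, once $\mathcal N$ is small enough in terms of $f$.

The linear maps $f\mapsto f\circ A$ of $\cF$ have determinant $1$, because $SL_m(\R)$ is its own commutator subgroup. Let $\Omega'\subset\cF^\circ$ be a compact neighbourhood of $\Omega$. For small $\mathcal N$,
\[
\vol\mathcal B_{t,\theta}=\frac1{\operatorname{Haar}(\mathcal N)}\int_{\Omega'}\operatorname{Haar}\{A\in\mathcal N:f\circ A\in\mathcal B_{t,\theta}\}\,df .
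\]
By the reverse Fatou lemma, the limit in the theorem is at most the measure of the set of $f\in\Omega'$ for which \eqref{haar} fails with this $\mathcal N$. These sets decrease to a null set as $\mathcal N$ shrinks.
\end{proof}

\section{Examples}

\begin{example}
Example 5.2 of \cite{ZTY} has $f^0_{1,2}(x)=1-\exp(-|x\mp a|^2)$ on $[-2,2]^3$, where $a=(1,1,1)/\sqrt3$. Its weakly efficient set is the segment $[-a,a]$, so all small quadratic perturbations lie in $\cF^\circ$. For a random one, Theorems \ref{main} and \ref{upper} apply with $m=3$ and $q=1$. Of the roughly $h^{-3}$ candidates, about $c(f)h^{-3/2}$ are returned. Their typical error has order $h^{3/2}$, and their largest error is $O(h^{6/5})$ in probability.
\end{example}

\begin{example}
For random polynomial problems in $\cF^\circ$, the exact orders in probability are as follows. The guarantee \eqref{known} is $O(h)$ in every row.
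\begin{center}
\begin{tabular}{cc|ccc}
$m$&$p$&size of the output&typical error&largest error\\\hline
2&2&$h^{-4/3}$&$h^{4/3}$&$h$\\
3&2&$h^{-3/2}$&$h^{3/2}$&$h^{6/5}$\\
4&4&$h^{-24/7}$&$h^{8/7}$&$h$\\
10&2&$h^{-20/11}$&$h^{20/11}$&$h^{5/3}$\\
10&3&$h^{-10/3}$&$h^{5/3}$&$h^{10/7}$
\end{tabular}
\end{center}
\end{example}

\begin{example}
Individual problems can behave differently. Let $X=[-2,2]^m$, $f_{1,2}(x)=(x_1\mp1)^2+x_2^2+\dots+x_m^2$ and $\lambda=(\frac12,\frac12)$. Then \eqref{sub} is $|x|^2+1$, and for large $t$ the candidates are the interior vertices. The output consists of the vertices $(x_1,0,\dots,0)$ with $|x_1|\le1$. Hence $\#\out\asymp h^{-1}$, $E_t=0$ and $I_t\asymp h$ in every dimension. So the theorems cannot hold for every $f$.
\end{example}

\section{Conclusions}

For typical non-convex problems, the output of the piecewise convexification algorithm obeys a limit law determined by the first two derivatives of the objectives along the efficient set. Most returned points are much more accurate than the Lipschitz estimate certifies. When $m>2(p-1)$, all of them are. In that range, $O(\varepsilon^{-(m/2+p-1)})$ subproblems give $\varepsilon$-efficient points covering the whole front within $\varepsilon$, with any prescribed probability below $1$. The deterministic guarantee uses order $\varepsilon^{-m}$ subproblems.

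We have assumed a uniform subdivision and a weakly efficient set in the interior of the box, and the lower bound on the largest error is proved for polynomial families only. It remains open whether Theorem \ref{main} also holds almost surely, and how the exponents change when efficient solutions lie on faces of the box.

\end{document}
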